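# Condensation of hidden parameters in shallow ReLU networks that attain the global minimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sonoda et al. (2018) observed, for one-dimensional inputs, that trained hidden parameters are distributed like the ridgelet spectrum of the target. We ask what happens when the units must also choose their directions. For standard Gaussian inputs $X\in\mathbb R^m$ and a smooth target $f$, we prove that the least mean squared error of a ReLU network with $n$ unrestricted units is at least
$$(1-o(1))\,\frac{5\sqrt5\,\pi^2}{36}\Big(\mathbb E\operatorname{tr}|\nabla^2f(\sqrt5X)|^{2/5}\Big)^5n^{-4}.$$
The bound is attained exactly when $f$ is additive in some orthonormal frame, and then the hidden weights of all global minimizers condense on such a frame. For a quadratic target they find the eigenvectors: an eigenvalue $\lambda$ receives a share of the units proportional to $|\lambda|^{2/5}$, and the biases follow $N(0,5)$. For $f=|x|^2$ the minimizers thus break the rotational symmetry of the ridgelet spectrum. For general data, we show that no limit distribution with a density is compatible with the rate $n^{-4}$.

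## 1 INTRODUCTION

Where does a well-trained network put its hidden units? Sonoda et al. (2018) trained many small networks on $\sin2\pi x$ and found that the scatter plot of the hidden parameters resembles the ridgelet spectrum. They conjectured that the distribution is a ridgelet transform, and studied the conjecture through a regularized problem with a continuum of units.

That experiment has one input variable, so all units point along the same line. The continuum problem does not charge for the number of units. Neither tells us how a network of finite width divides its units among directions. We determine this for a class of targets that includes all quadratic forms.

### 1.1 Networks and Hidden Parameters

Let $\sigma(z)=\max(z,0)$, and let $\mathcal N_n$ consist of the functions
$$g(x)=\ell(x)+\sum_{j=1}^nc_j\,\sigma(a_j\cdot x-b_j),\qquad |a_j|=1,\quad \ell\text{ affine}.\tag{1}$$
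The real numbers $b_j,c_j$ are unrestricted. The normalization of $a_j$ loses nothing by homogeneity, and $\ell=\sigma(\ell)-\sigma(-\ell)$ costs only two units.

Changing the sign of $(a_j,b_j)$ changes only $\ell$. We therefore identify a hidden parameter with the hyperplane $H_j=\{a_j\cdot x=b_j\}$, and write $\mu_g=\frac1n\sum_j\delta_{H_j}$. For a data density $P$, put
$$L[g]=\int|g-f|^2P\,dx,\qquad L_n=\inf_{g\in\mathcal N_n}L[g].$$
We call $g_n\in\mathcal N_n$ *asymptotically optimal* if $L[g_n]/L_n\to1$. This includes exact global minimizers whenever they exist.

### 1.2 Ridgelet Spectrum

The integral representation $S[\gamma](x)=\int\gamma(a,b)\sigma(a\cdot x-b)\,d\lambda(a,b)$ replaces the sum in (1) by an integral. For Lebesgue $\lambda$ and suitable $\rho$ and $f$, the ridgelet transform $R[f](a,b)=\int f(x)\rho(a\cdot x-b)\,dx$ solves $S[\gamma]=f$.

When $m=1$ and $a=1$, the coefficient of $f$ is $f''(b)$. Spline theory gives the optimal density of the biases as a multiple of $|f''|^{2/5}P^{1/5}$. So in one dimension the units do follow a power of the coefficient.

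When $m\ge2$ and $f,P$ are rotation invariant, so is the spectrum $R[fP]$. For invariant $\lambda$, so is the minimizer of $L[S[\gamma]]+\beta\|\gamma\|^2_{L^2(\lambda)}$, because it is unique. The conjecture then predicts uniformly distributed directions.

### 1.3 Main Result

Let $P$ be standard Gaussian and $f(x)=\frac12x^\top Ax$, where $A\neq0$ is symmetric with eigenvalues $\lambda_i$. As a special case of Theorem 3.6,
$$\lim_{n\to\infty}n^4L_n=C_*\Big(\sum_i|\lambda_i|^{2/5}\Big)^5,\qquad C_*:=\frac{5\sqrt5\,\pi^2}{36}.\tag{2}$$
For every asymptotically optimal sequence, each limit distribution of $(a_j,b_j)$ is, up to sign,
$$\sum_i\frac{|\lambda_i|^{2/5}}{\sum_k|\lambda_k|^{2/5}}\;\delta_{u_i}\otimes N(0,5)\tag{3}$$
for an orthonormal eigenbasis $(u_i)$. Taking $A=I$ shows that the conjecture, read as a statement about global minimizers of $L$, fails in every dimension $m\ge2$.

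### 1.4 Related Works

The one-dimensional constant and knot density are classical (Burchard and Hale, 1975; Barrow and Smith, 1978). Restricting a network to lines gives lower bounds of order $n^{-4}$ for the squared error in any dimension (Safran and Shamir, 2017; Yarotsky, 2017, for the uniform norm). Our Lemma 3.1 is that argument with its constant retained. Siegel and Xu (2022) reach this order, up to a logarithm, for sufficiently smooth targets, and Siegel and Xu (2024) find sharp orders on variation spaces.

Mao and Xu (2025) and Liu et al. (2026) prove lower bounds that depend on the configuration of the hidden parameters. Sonoda and Murata (2014) and Welper (2026) study good densities from which to sample them. Sonoda et al. (2021) obtain a ridgelet limit for ridge regression. We know of no earlier exact constant, or limit law of the minimizers, for freely placed ReLU units and a genuinely multivariate target.

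Condensation of weights is also known as an effect of gradient descent from small initialization (Maennel et al., 2018; Luo et al., 2021). Here it is forced by optimality alone. The Schatten 1-norm of the Hessian governs a different piecewise linear approximation problem, in which one minimizes the variation of the gradient (Ambrosio et al., 2023).

## 2 MOTIVATING EXAMPLE

Take $f=|x|^2/2$ in the plane, with Gaussian data. For $r\ge2$ equally spaced directions,
$$f(x)=\sum_{i=1}^r\frac1r(u_i\cdot x)^2.$$
Give $n/r$ units to each term. By the one-dimensional theory, the squared errors of the terms add up to about
$$r\cdot C_*(2/r)^2(r/n)^4=4r^3C_*\,n^{-4}.$$
Among these constructions, two perpendicular directions are best, and imitating a continuous spectrum is expensive.

This calculation is not a lower bound. A general network need not contain two parallel units. Nearly parallel units can carry huge weights that cancel, as in
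$$x_1x_2=\lim_{\varepsilon\to0}\frac{(x_1+\varepsilon x_2)^2-x_1^2}{2\varepsilon}.$$
We must separate the directions of an arbitrary network without any bound on its weights.

## 3 THEORY

Throughout, $m\ge2$ and $p=2/5$. Let $P$ be a positive continuous probability density on a connected open set $\Omega\subset\mathbb R^m$, and let $f\in C^\infty(\Omega)$ be real. Consider $g_n\in\mathcal N_n$, along a sequence $n\to\infty$, such that
$$n^4L[g_n]\to\Lambda<\infty,\qquad \mu_{g_n}\to\mu\ \text{ vaguely}.\tag{4}$$
Every sequence with bounded $n^4L[g_n]$ has such a subsequence, and $\mu$ has mass at most one. We pass to further subsequences freely. The scaled errors $e_n=n^2(g_n-f)$ are bounded in $L^2_{\rm loc}(\Omega)$.

### 3.1 Space of Hyperplanes

Let $\mathbb D=S^{m-1}/\pm$ be the space of directions, and let $H(x,u)$ be the hyperplane through $x$ with normal $u$. Write $W[H]$ for the integral of a function $W$ over $H$.

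The *lift* of a Radon measure $\nu$ on hyperplanes is the measure on $\mathbb R^m\times\mathbb D$ given by
$$\tilde\nu(\Phi)=\int\Phi(\cdot,u_H)[H]\,d\nu(H),$$
where $u_H$ is the normal of $H$. Lifting is injective and preserves vague convergence. A set is $\nu$-null exactly when its preimage under $(x,u)\mapsto H(x,u)$ is $\tilde\nu$-null.

Any nonnegative Radon measure $\mathcal E$ on $\mathbb R^m\times\mathbb D$ is the sum of $dx\otimes\mathcal E_x$ and a part lying over a Lebesgue null set. We call $\mathcal E_x$ its *fibers*, and write $\mu_x$ for the fibers of $\tilde\mu$. Thus $\mu_x$ records the directions of the units passing near $x$.

In orthonormal coordinates $x=(y,t)\in\mathbb R^{m-1}\times\mathbb R$, we use the chart $(s,z)\mapsto\{t=z+s\cdot y\}$. The slope $s$ is a coordinate on $\mathbb D$. Since $\partial_{y_i}+s_i\partial_t$ is tangent to the hyperplane, a lift of the form $dx\otimes\nu_x$ satisfies, in distributions,
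$$\partial_{y_i}\nu_x(\psi)+\partial_t\nu_x(s_i\psi)=0,\qquad\psi\in C_c^\infty(\mathbb R^{m-1}).\tag{5}$$

### 3.2 Filtering a Network by Direction

**Lemma 3.1.** *Let $Q$ be a closed cube of side $r$ with an edge parallel to the unit vector $v$. Let $F\in C^2(Q)$ satisfy $|\partial_v^2F|\ge\kappa\geq 0$. If the hyperplanes of a network $G$ have total area $\mathcal A$ in $Q$, then*
$$\kappa^2\le720\Big(\frac1r+\frac{\mathcal A}{|Q|}\Big)^4\frac1{|Q|}\int_Q|F-G|^2dx.$$

We prove this in Appendix B.1. To obtain a sharp bound, we will apply it to each direction separately. For $g$ as in (1) and real $\psi\in C^\infty(\mathbb D)$, define
$$g^\psi(x)=\sum_jc_j\,\psi(a_j)\,\sigma(a_j\cdot x-b_j).$$
Let $T_\psi$ be the Fourier multiplier on $L^2(\mathbb R^m)$ with symbol $\psi(\xi/|\xi|)$.

**Theorem 3.2 (Filtering).** *Let $V'\Subset V\Subset\Omega$ be open, and let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\overline V$. Then*
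$$F_n^\psi:=g_n^\psi-n^{-2}T_\psi(\chi e_n)$$
*is smooth on $V'$. For every $N$ there are $C,N'$, independent of $n$ and $\psi$, such that*
$$\|\nabla^2F_n^\psi\|_{C^N(V')}\le C\|\psi\|_{C^{N'}}.$$

So each directional part of a good network approximates a uniformly smooth function, and its error is the corresponding Fourier part of the total error. The proof, in Appendix B.2, rests on the identity $\Delta^kg^Y=Y(\partial)g$ for homogeneous polynomials $Y$ of degree $2k\geq 2$. The identity holds however large the weights are.

### 3.3 Limit Coefficient

Apply the Arzelà–Ascoli theorem along an exhaustion of $\Omega$ and a countable dense set of $\psi$. Since $F_n^\psi-g_n^\psi\to0$ in $L^2$, we obtain a subsequence for which
$$\Gamma_x(\psi):=\lim_n\Delta g_n^\psi(x)$$
exists in distributions for every $\psi$. By Theorem 3.2, $x\mapsto\Gamma_x$ is a smooth map into the distributions on $\mathbb D$, and each of its derivatives is locally bounded by some $C^{N'}$ norm of $\psi$.

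We have $\partial_v^2g^\psi=\Delta g^{(u\cdot v)^2\psi}$, where $u$ is the variable on $\mathbb D$. With equicontinuity, this gives
$$\partial_v^2F_n^\psi(x)\to\Gamma_x\big((u\cdot v)^2\psi\big)\ \text{ locally uniformly on }V',\qquad\nabla^2f(x)=\Gamma_x(uu^\top).\tag{6}$$
Also $\Gamma$ satisfies (5), because $\Delta g_n^\psi$ is the sum of the area measures of the $H_j$ with weights $c_j\psi(a_j)$.

**Theorem 3.3 (Atoms).** *For almost every $x\in\Omega$, $\Gamma_x$ is a finite signed measure carried by the atoms of $\mu_x$. Summing over those atoms,*
$$\int_\Omega P(x)\sum_u\frac{\Gamma_x\{u\}^2}{\mu_x\{u\}^4}\,dx\le720\,\Lambda.\tag{7}$$

Appendix B.3 contains the proof.

### 3.4 Conservation along Hyperplanes

Define
$$\nu_x=\sum_u|\Gamma_x\{u\}|^p\,\delta_u.$$
Its total mass is locally integrable, by (7) and Hölder's inequality. A nonlinear function of the atoms of a solution of (5) need not solve (5). For example, this fails for a family of hyperplanes that fan out. The next theorem, proved in Appendix B.4, uses smoothness on the whole space to exclude this.

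**Theorem 3.4 (Conservation).** *If $\Omega=\mathbb R^m$, then $dx\otimes\nu_x$ is the lift of a Radon measure $\nu$ on hyperplanes.*

**Corollary 3.5.** *Let $\Omega=\mathbb R^m$, and let a Borel function $W\ge0$ satisfy $W[H]\le P[H]^{1/5}$ for all $H$. Then*
$$\liminf_n n^4L_n\ge\frac1{720}\Big(\int W\operatorname{tr}|\nabla^2f|^p\,dx\Big)^5.$$

*Proof.* It suffices to bound $\Lambda$ in (4). By Theorem 3.3, $\tilde\nu$ has density $|\Gamma_x\{u\}|^p/\mu_x\{u\}$ with respect to $\tilde\mu$. Here the density is zero off the atoms and over the null set carrying the singular part of $\tilde\mu$.

Hence $\nu=D\mu$ for some function $D$, and lifting shows that the density above equals $D(H(x,u))$. The left side of (7) is therefore $\int D^5P[H]\,d\mu$. It follows that
$$\begin{aligned}(720\Lambda)^{1/5}&\ge\Big(\int D^5P[H]\,d\mu\Big)^{1/5}\ge\int P[H]^{1/5}d\nu\ge\int W[H]\,d\nu\\&=\int W(x)\sum_u|\Gamma_x\{u\}|^p\,dx\ge\int W\operatorname{tr}|\nabla^2f|^p\,dx.\end{aligned}\tag{8}$$
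The second inequality is Hölder's, since $\mu$ has mass at most one. The last follows from (6) and Proposition A.3. ∎

### 3.5 Distribution of Global Minimizers

Let $\phi$ and $\phi_5$ be the densities of $N(0,1)$ and $N(0,5)$.

**Theorem 3.6 (Main Result).** *Let $P$ be the standard Gaussian density on $\mathbb R^m$. Let $f\in C^\infty(\mathbb R^m)$ be non-affine, with $|\nabla^2f(x)|\le Ce^{C|x|}$. Put $J=\mathbb E\operatorname{tr}|\nabla^2f(\sqrt5X)|^{2/5}$, where $X\sim P$.*

*(a) We have $\liminf_n n^4L_n\ge C_*J^5$.*

*(b) Equality holds if and only if*
$$f(x)=\sum_{i=1}^mh_i(u_i\cdot x)\quad\text{for an orthonormal basis }(u_i).\tag{9}$$
*In that case $n^4L_n\to C_*J^5$.*

*(c) If (9) holds and $(g_n)$ is asymptotically optimal, then $(\mu_{g_n})$ is tight. Each of its limit points is, in the parameters $(a,b)$ modulo sign,*
$$\frac1J\sum_i\delta_{u_i}(da)\,|h_i''(b)|^{2/5}\phi_5(b)\,db\tag{10}$$
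*for some representation (9).*

### 3.6 Proof of Main Result

**Lower bound.** For $H=\{a\cdot x=b\}$ we have $P[H]=\phi(b)$. Moreover $\phi^{1/5}=Z\phi_5$ with $Z=\sqrt5\,(2\pi)^{2/5}$. Let $W$ be $Z$ times the density of $N(0,5I)$. Then $W[H]=P[H]^{1/5}$ and $Z^5/720=C_*$, so Corollary 3.5 gives (a).

**Upper bound.** Assume (9) and put $J_i=\int|h_i''|^p\phi_5$, so that $J=\sum_iJ_i$. Terms with $J_i=0$ are affine. Approximate each other $h_i$ with $\lfloor nJ_i/J\rfloor$ units, using Proposition A.4.

Subtract the mean of each error, which does not increase its norm. The errors are then independent and centered, so their squares add:
$$\limsup_n n^4L_n\le\sum_{J_i>0}C_*J_i^5(J/J_i)^4=C_*J^5.$$

**Equality.** Suppose that (4) holds with $\Lambda=C_*J^5$. It remains to show that (9) holds and that $\mu$ is (10). This also gives tightness, since every vague limit point then has mass one.

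All terms of (8) are now equal and positive. Equality in Hölder's inequality says that $\mu$ has mass one and that $D\,P[H]^{1/5}$ is constant $\mu$-almost everywhere. Thus
$$\mu\ \text{ is proportional to }\ \phi_5(b)\,\nu.\tag{11}$$
Equality in Proposition A.3 says that, for almost every $x$, the atoms of $\Gamma_x$ are mutually orthogonal. Their masses are then eigenvalues of $\nabla^2f(x)$, so they are locally bounded. By continuity of $\Gamma$ and compactness of the orthogonal group, $\Gamma_x$ is a measure with mutually orthogonal atoms for every $x$.

Let $u_0$ be an atom of $\Gamma_{x_0}$, and choose coordinates in which $u_0$ has slope $0$. A small cap around $u_0$ contains at most one atom of each $\Gamma_x$. Take $\psi$ supported in this cap and equal to $1$ near $u_0$. By continuity, for $x$ near $x_0$ such an atom exists and lies in $\{\psi=1\}$. Its mass $c(x)=\Gamma_x(\psi)\ne0$ and its slope $s(x)=\Gamma_x(s\psi)/c(x)$ are therefore smooth.

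Apply (5) to $\Gamma$ with test functions $\psi$ and $s_k\psi$, and to $\nu$ with $\psi$:
$$\partial_{y_i}c+\partial_t(s_ic)=0,\qquad\partial_{y_i}(s_kc)+\partial_t(s_is_kc)=0,\qquad\partial_{y_i}|c|^p+\partial_t(s_i|c|^p)=0.$$
The first and third equations give $(1-p)|c|^p\partial_ts_i=0$. The first and second give $\partial_{y_i}s_k+s_i\partial_ts_k=0$. Hence $s\equiv0$ and $\partial_yc=0$ near $x_0$.

It follows that $\{x\in H(x_0,u_0):\Gamma_x\{u_0\}=c(x_0)\}$ is open in $H(x_0,u_0)$. It is also closed, because at its points the restriction of $\Gamma_x$ to the cap is the fixed measure $c(x_0)\delta_{u_0}$. So every atom persists, with constant mass, along its whole hyperplane.

Two non-parallel hyperplanes meet. Therefore any two distinct directions that occur as atoms, at any points, are orthogonal. Completing them to a basis, we obtain
$$\Gamma_x=\sum_ik_i(u_i\cdot x)\,\delta_{u_i}$$
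with smooth $k_i$. Now (6) gives (9) with $h_i''=k_i$. Finally $\nu=\sum_i\delta_{u_i}\otimes|h_i''|^p\,db$, and (11) gives (10). ∎

## 4 FURTHER INVESTIGATIONS ON OTHER DATA AND TARGETS

Theorem 3.3 is local, so it also applies to data on bounded domains.

**Theorem 4.1.** *Let $\Omega,P,f$ be as at the start of § 3, with $f$ non-affine. If $g_n\in\mathcal N_n$ and $\mu_{g_n}$ converges vaguely to a measure with a density in $(a,b)\in S^{m-1}\times\mathbb R$, then $n^4L[g_n]\to\infty$.*

*Proof.* Otherwise (4) holds along a subsequence. If $\mu=q(a,b)\,da\,db$, then $\mu_x=q(u,u\cdot x)\,du$ has no atoms. Theorem 3.3 and (6) give $\nabla^2f=0$, a contradiction. ∎

Suppose that $\Omega$ is bounded and $f$ is a finite sum of smooth ridge functions, such as any polynomial or finite tanh network. Interpolating each profile gives $L_n=O(n^{-4})$. For these targets, hidden parameters with any limit density have $L[g_n]/L_n\to\infty$, however carefully they are arranged. This covers every density formed from a ridgelet spectrum.

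### 4.1 Examples

**Quadratic forms.** For $f=\frac12x^\top Ax$, the bases in (9) are exactly the eigenbases, and $h_i''=\lambda_i$. This proves (2) and (3). If the nonzero eigenvalues are simple, the whole sequence $\mu_{g_n}$ converges.

**Multiplication.** For $f=x_1x_2$, in any dimension $m\geq2$,
$$n^4L_n\to\frac{40\sqrt5\,\pi^2}{9}\approx98.1.$$
Half of the units align with $(1,1,0,\dots)$ and half with $(1,-1,0,\dots)$.

**Correlated inputs.** For data $N(0,\Sigma)$ with $\Sigma$ invertible, substitute $x=\Sigma^{1/2}x'$. Then (2) holds with the eigenvalues of $\Sigma^{1/2}A\Sigma^{1/2}$. The weights align with $\Sigma^{-1/2}u_i$, where the $u_i$ are eigenvectors of that matrix.

## 5 CONCLUSION

A limited number of units makes it cheaper to concentrate the Hessian of the target in few directions than to spread it out. For the targets (9), the global minimizers choose their directions by this principle and follow the one-dimensional law within each direction.

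### 5.1 Contributions

(a) A network with loss $O(n^{-4})$ can be filtered by direction without any bound on its weights, and its limit coefficient is atomic in the direction (Theorems 3.2 and 3.3).

(b) For Gaussian data we obtained an explicit lower bound, all its cases of equality, and the limit laws of the minimizers in those cases (Theorem 3.6).

(c) For general data, hidden parameters with a limit density cannot reach the rate $n^{-4}$ (Theorem 4.1).

### 5.2 Discussions

Our results concern the unregularized population loss. They do not assert that backpropagation finds its minimizers, and they do not conflict with results on the regularized continuum problem.

For targets not of the form (9), the inequality in Theorem 3.6(a) is strict, and we have not determined the exact asymptotics. For higher-degree polynomials, (8) suggests a weighted version of the problem of decomposing a polynomial into powers of linear forms.

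## A Classical Tools

The first two propositions are quoted. We prove the other two in the forms that we need.

**Proposition A.1** (H-measures; Tartar, 1990; Gérard, 1991). *If $v_n\rightharpoonup0$ in $L^2(\mathbb R^m)$, then there are a subsequence and a nonnegative Radon measure $\mathcal E$ on $\mathbb R^m\times\mathbb D$ such that*
$$\int\eta\,|T_\psi v_n|^2dx\to\int\eta(x)|\psi(u)|^2d\mathcal E\qquad\text{for all }\eta\in C_c(\mathbb R^m),\ \psi\in C(\mathbb D).$$

**Proposition A.2** (Triebel, 1983, § 1.5). *Let $0<p\le1$ and let $B$ be a ball. Schwartz functions $K,F$ with Fourier transforms supported in $B$ satisfy $\|K*F\|_p\le C_{B,p}\|K\|_p\|F\|_p$.*

The next inequality is a case of that of McCarthy (1967) and Rotfel'd (1967).

**Proposition A.3.** *Let $0<p<1$ and $A=\sum_i\gamma_iu_iu_i^\top$, with countably many unit vectors $u_i$, $\gamma_i\ne0$ and $\sum_i|\gamma_i|^p<\infty$. Then $\operatorname{tr}|A|^p\le\sum_i|\gamma_i|^p$. Equality forces the $u_i$ to be orthogonal.*

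*Proof.* First let all $\gamma_i>0$, and work on the range of $A$. From $\gamma_iu_iu_i^\top\le A$ we get $u_i^\top A^{-1}u_i\le1/\gamma_i$. By Jensen's inequality,
$$\operatorname{tr}A^p=\sum_i\gamma_i\,u_i^\top A^{p-1}u_i\le\sum_i\gamma_i(u_i^\top A^{-1}u_i)^{1-p}\le\sum_i\gamma_i^p.$$
Equality forces $Au_i=\gamma_iu_i$, and hence $\sum_{j\ne i}\gamma_j(u_i\cdot u_j)^2=0$.

In general, write $A=B_+-B_-$ according to the signs of the $\gamma_i$. Since $\pm A\le B_\pm$, the positive eigenvalues of $\pm A$ are bounded termwise by those of $B_\pm$. Hence $\operatorname{tr}|A|^p\le\operatorname{tr}B_+^p+\operatorname{tr}B_-^p$, and the first case applies. Under equality the eigenvalues agree, so $\operatorname{tr}A^2=\operatorname{tr}B_+^2+\operatorname{tr}B_-^2$. Thus $\operatorname{tr}B_+B_-=0$, which gives orthogonality between the two groups. ∎

**Proposition A.4.** *Let $h\in C^2(\mathbb R)$ with $|h''(t)|\le Ce^{C|t|}$, and put $I=\int|h''|^{2/5}\phi^{1/5}$. For networks in one variable,*
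$$\limsup_n\,n^4\inf_{g\in\mathcal N_n}\int|g-h|^2\phi\le\frac{I^5}{720}.$$

*Proof.* Fix $\varepsilon>0$, and consider the probability density
$$q=\frac{|h''|^{2/5}\phi^{1/5}+\varepsilon(1+t^2)^{-1}}{I+\pi\varepsilon}.$$
As knots take those $j/n$-quantiles $t_j$ of $q$ that lie in $[-\log n,\log n]$. Their gaps are $O(\log^2n/n)$. Let $g$ be piecewise linear, constant beyond the extreme knots, with
$$g(t_j)=h(t_j)-\frac{h''(t_j)}{12n^2q(t_j)^2}.$$
At $t=t_j+\tau(t_{j+1}-t_j)$ with $0\le\tau\le1$, Taylor's formula gives, locally uniformly,
$$n^2(g-h)(t)=\frac{h''(t)}{q(t)^2}\Big(\frac{\tau(1-\tau)}2-\frac1{12}\Big)+o(1).$$
The square of the bracket has mean $1/720$.

Between the extreme knots, $n^2|g-h|\le C'e^{C'|t|}$. Beyond them, $|g-h|\le C'e^{C'|t|}$, which contributes $o(n^{-4})$ to the Gaussian integral. Hence
$$n^4\int|g-h|^2\phi\to\frac1{720}\int\frac{|h''|^2\phi}{q^4}\le\frac{I(I+\pi\varepsilon)^4}{720}.$$
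Let $\varepsilon\to0$. ∎

## B PROOFS

### B.1 Lemma 3.1

Assume $\kappa>0$, so that $\partial_v^2F$ has constant sign. Consider a segment $[0,l]$ in direction $v$ on which $G$ is affine, and put $K(t)=t^2(l-t)^2$. Integrating by parts twice,
$$\Big|\int(F-G)K''\Big|=\Big|\int F''K\Big|\ge\frac{\kappa l^5}{30}.$$
Since $\int|K''|^2=4l^5/5$, we get $\int|F-G|^2\ge\kappa^2l^5/720$.

By convexity, a chord of $Q$ in direction $v$ that crosses $N$ hyperplanes contributes at least $\kappa^2r^5/(720(N+1)^4)$. The mean of $N$ over these chords is at most $\mathcal A/r^{m-1}$. Jensen's inequality completes the proof. ∎

### B.2 Theorem 3.2

**Step 1: a gradient bound.** If $\Delta^kU=0$ near $\overline{B(x,r)}$, then
$$|\nabla U(x)|\le\frac{2mk}{r}\sup_{B(x,r)}|U|.\tag{12}$$
Indeed, Almansi's expansion gives $U(x+z)=\sum_{j<k}|z|^{2j}U_j(z)$ with $U_j$ harmonic. For a unit vector $v$, the mean of $(\omega\cdot v)\,U(x+t\omega)$ over $\omega\in S^{m-1}$ is therefore a polynomial in $t\in[-r,r]$ of degree less than $2k$. Its derivative at $0$ is $\partial_vU(x)/m$. Bernstein's inequality for polynomials gives (12).

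**Step 2: a well-approximated polyharmonic function has a bounded Hessian.** Suppose that $k\ge1$, $\Delta^kU=0$ near $\overline V$, $G\in\mathcal N_n$, $F_0\in C^2(V)$, and
$$\sup_V|\nabla^2F_0|\le M,\qquad\|U+F_0-G\|_{L^2(V)}\le Mn^{-2}.$$
Put $\alpha=2+m/2$. We claim that
$$\|\nabla^2U\|_{C^N(V')}\le Ck^{N+\alpha}M,\tag{13}$$
where $C$ depends only on $N,V,V'$.

We use the standard weighted maximum argument for interior estimates. Let $d(x)=\operatorname{dist}(x,\partial V)$, and let $x_0\in V$ maximize $d^\alpha|\nabla^2U|$, with the operator norm. Write $d_0=d(x_0)$ and $\kappa=|\nabla^2U(x_0)|=|\partial_v^2U(x_0)|$ for a suitable unit vector $v$.

On $B(x_0,d_0/2)$ we have $|\nabla^2U|\le2^\alpha\kappa$. Applying (12) to $\partial_v^2U$, we find that $|\partial_v^2U|\ge\kappa/2$ on a cube centered at $x_0$, with an edge parallel to $v$ and side $r=c_md_0/k$.

If $\kappa>4M$, then $|\partial_v^2(U+F_0)|\ge\kappa/4$ on this cube. Lemma 3.1 with $\mathcal A\le Cnr^{m-1}$ gives
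$$\kappa^2\le C(n/r)^4r^{-m}M^2n^{-4},$$
that is, $\kappa\le CMr^{-\alpha}$. Whether or not $\kappa>4M$, we conclude that $d_0^\alpha\kappa\le Ck^\alpha M$. This bounds $\nabla^2U$ on compact subsets of $V$, and $N$ applications of (12) give (13).

**Step 3: polynomial filters.** Let $Y$ be a spherical harmonic of degree $2k$, viewed as a homogeneous polynomial. Then $F_n^Y=U+F_0$, where
$$U=g_n^Y-T_Y(\chi g_n),\qquad F_0=T_Y(\chi f).$$
If $k=0$, then $U$ is affine near $\overline V$. If $k\ge1$, then in distributions
$$\Delta^kg_n^Y=\sum_jc_jY(a_j)\sigma^{(2k)}(a_j\cdot x-b_j)=Y(\partial)g_n,\qquad\Delta^kT_Y=Y(\partial).$$
So $\Delta^kU=0$ near $\overline V$, and $U$ is smooth there by elliptic regularity.

Since $\chi f\in C_c^\infty$, each derivative of $F_0$ is bounded by a constant times $\|Y\|_\infty$, the supremum on the sphere. By Plancherel's theorem, $\|F_n^Y-g_n^Y\|_2\le C\|Y\|_\infty n^{-2}$. Step 2 with $G=g_n^Y$ now gives
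$$\|\nabla^2F_n^Y\|_{C^N(V')}\le C(1+k)^{N+\alpha}\|Y\|_\infty.$$

**Step 4: smooth filters.** Expand $\psi=\sum_kY_k$ in spherical harmonics of degrees $2k$. For every $j$ there is $N'$ with $\|Y_k\|_\infty\le C(1+k)^{-j}\|\psi\|_{C^{N'}}$. For fixed $n$, we have $F_n^\psi=\sum_kF_n^{Y_k}$ in $L^2(V')$. Summing the bounds of Step 3 proves the theorem. ∎

### B.3 Theorem 3.3

Fix $V',V,\chi$ as in Theorem 3.2. It suffices to prove the assertions on $V'$ and then exhaust $\Omega$.

**Step 1: distributing the error among directions.** Pass to a subsequence with $\chi e_n\rightharpoonup e$ in $L^2(\mathbb R^m)$. Mollifying $e$ slowly, choose $e_n'\to e$ in $L^2$ with $n^{-2}\|e_n'\|_{H^{m+2}}\to0$.

Let $\mathcal E$ be the measure of Proposition A.1 for $v_n=\chi e_n-e_n'$. For $\eta\in C_c(V')$,
$$\int\eta\,d\mathcal E=\lim_n\int\eta e_n^2\,dx-\int\eta e^2\,dx.$$
Letting nonnegative $\eta$ increase to $P$ on $V'$ gives
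$$\int_{V'}P(x)\,\mathcal E_x(\mathbb D)\,dx\le\Lambda.\tag{14}$$

**Step 2: a pointwise inequality.** Let $\psi$ be supported in a closed set $K\subset\mathbb D$, and let $Q\subset V'$ be a closed cube with an edge parallel to $v$. Apply Lemma 3.1 to
$$G=g_n^\psi,\qquad F=F_n^\psi+n^{-2}T_\psi e_n'.$$
Here $G-F=n^{-2}T_\psi v_n$, and the second term of $F$ tends to zero in $C^2$. Only units with direction in $K$ occur in $G$, so $\mathcal A\le n\,\tilde\mu_{g_n}(Q\times K)$.

Use (6) and the upper semicontinuity of the mass of compact sets under vague convergence. We obtain
$$\min_{x\in Q}\big|\Gamma_x((u\cdot v)^2\psi)\big|^2\le720\Big(\frac{\tilde\mu(Q\times K)}{|Q|}\Big)^4\frac1{|Q|}\int_{Q\times\mathbb D}\psi^2d\mathcal E.$$
Shrink $Q$ to its center. By differentiation of measures, for almost every $x$,
$$\big|\Gamma_x((u\cdot v)^2\psi)\big|^2\le720\,\mu_x(K)^4\,\mathcal E_x(\psi^2).\tag{15}$$

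To make the null set independent of $K,\psi,v$, let $K$ range over finite unions of closed balls from a countable base. For each $K$, take countable dense sets of $\psi$ and $v$. Both sides of (15) are continuous in $(\psi,v)$, and any closed set can be approximated from outside by such $K$. So, off one null set, (15) holds for all $\psi$ and $v$, with $K=\operatorname{supp}\psi$.

**Step 3: atoms.** Fix such an $x$. Summing over $v$ in an orthonormal basis gives
$$|\Gamma_x(\psi)|\le C\mu_x(\operatorname{supp}\psi)^2\,\mathcal E_x(\mathbb D)^{1/2}\|\psi\|_\infty.$$
Hence $\Gamma_x$ is a finite measure and $|\Gamma_x|(E)\le C_x\,\mu_x(E)^2$. This holds first for open $E$, and then for Borel $E$ by outer regularity.

Partition the complement of the atoms of $\mu_x$ into sets of $\mu_x$-mass at most $\varepsilon$. Its $|\Gamma_x|$-mass is at most $C_x\varepsilon\mu_x(\mathbb D)$ for every $\varepsilon>0$, so it is zero.

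At an atom $u_0$, take $v=u_0$ in (15) and let $\psi$ decrease to the indicator of $\{u_0\}$, with supports shrinking to $u_0$. This gives
$$\Gamma_x\{u_0\}^2\le720\,\mu_x\{u_0\}^4\,\mathcal E_x\{u_0\}.$$
Divide by $\mu_x\{u_0\}^4$, sum over the atoms, and apply (14). ∎

### B.4 Theorem 3.4

Work in a chart of § 3.1, and put $d=m-1$. Call $y\in\mathbb R^d$ *good* if $\Gamma_{(y,t)}$ is a finite atomic measure for almost every $t$ and $\nu_{(y,t)}(\mathbb D)$ is locally integrable in $t$. Almost every $y$ is good. For good $y$, define a Radon measure on the $(s,z)$-space by
$$\nu^y(\Phi)=\int\nu_{(y,t)}\big(s\mapsto\Phi(s,t-s\cdot y)\big)\,dt.$$
It suffices to show that $\nu^y$ is the same for all good $y$. Then, over this chart, $dx\otimes\nu_x$ is the lift of $(1+|s|^2)^{-1/2}\nu^y$. The measures from different charts agree on overlaps because lifting is injective.

**Step 1: Fourier decay in cones.** For $\Phi\in C_c^\infty(\mathbb R^d\times\mathbb R)$ and any $y$, put
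$$\gamma(\Phi)=\int\Gamma_{(y,t)}\big(\Phi(s,t-s\cdot y)\big)\,dt.$$
By (5), the $y_i$-derivative of the integrand is $-\frac{d}{dt}\Gamma_{(y,t)}(s_i\Phi(s,t-s\cdot y))$. Thus $\gamma$ is a distribution that does not depend on $y$.

Fix $\Phi$. The Fourier transform of $\Phi\gamma$ satisfies
$$\widehat{\Phi\gamma}(\zeta y,\zeta)=\int e^{-i\zeta t}\,\Gamma_{(y,t)}\big(\Phi(s,t-s\cdot y)\big)\,dt.$$
The function being transformed is smooth and compactly supported in $t$, uniformly for bounded $y$. Hence $\widehat{\Phi\gamma}(\xi,\zeta)$ decays rapidly in every cone $|\xi|\le R|\zeta|$. So do its derivatives, since $\Phi$ may be multiplied by polynomials. The assumption $\Omega=\mathbb R^m$ is what allows every $R$.

**Step 2: detecting the atoms.** Choose a nonzero Schwartz function $w$ on $\mathbb R^d$ with $\hat w$ supported in the unit ball. For $\delta>0$, define the Schwartz function
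$$\Theta_y(s',z')=\Gamma_{(y,t)}\Big(w\Big(\frac{s'-s}\delta\Big)\Phi(s,t-s\cdot y)\Big),\qquad t=z'+s'\cdot y.$$
Integrating first in $s'$ at fixed $t$ gives
$$\hat\Theta_y(\xi,\zeta)=\delta^d\,\hat w\big(\delta(\xi-\zeta y)\big)\,\widehat{\Phi\gamma}(\xi,\zeta).\tag{16}$$

For distinct points $s_i$ and $\sum_i|\gamma_i|^p<\infty$, the quantity
$$\delta^{-d}\int\Big|\sum_i\gamma_i\,w\Big(\frac{s'-s_i}\delta\Big)\Big|^pds'$$
is at most $\|w\|_p^p\sum_i|\gamma_i|^p$, and tends to this value as $\delta\to0$. For finite sums, the limit holds because the translates separate. The bound and the general case follow from subadditivity of $\|\cdot\|_p^p$. Dominated convergence in $t$ now gives, for good $y$,
$$\lim_{\delta\to0}\delta^{-d}\|\Theta_y\|_p^p=\|w\|_p^p\;\nu^y(|\Phi|^p).\tag{17}$$

Let $\Xi_y$ be defined like $\Theta_y$, using a window $w_1$ with $\hat w_1\in C_c^\infty$ equal to $1$ on the ball of radius $2$. The analogues of (16) and (17) hold for it.

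**Step 3: comparing two good points $y,y'$.** Fix $0<\varepsilon<1$ with $\varepsilon|y-y'|\le1$. Take $\vartheta\in C_c^\infty(-1,1)$ equal to $1$ on $[-\frac12,\frac12]$. A superscript $\varepsilon$ will mean that the Fourier transform has been multiplied by $\vartheta(\delta\zeta/\varepsilon)$.

By (16), the spectrum of $\Theta_y-\Theta_y^\varepsilon$ lies in the region
$$|\zeta|\ge\varepsilon/(2\delta),\qquad|\xi|\le(|y|+2/\varepsilon)|\zeta|.$$
By Step 1, this difference is $O(\delta^N)$ for every $N$ in each Schwartz seminorm, and hence in $L^p$. The same holds for $\Theta_{y'}$ and $\Xi_y$.

In the variables $\xi^*=\delta(\xi-\zeta y)$ and $\zeta^*=\delta\zeta/\varepsilon$, we have
$$\hat\Theta^\varepsilon_{y'}-\hat\Theta^\varepsilon_y=M_\varepsilon\,\hat\Xi_y^\varepsilon,\qquad M_\varepsilon=\big[\hat w(\xi^*+\varepsilon\zeta^*(y-y'))-\hat w(\xi^*)\big]\,\vartheta(\zeta^*/2).$$
In these variables, both factors are supported in a fixed ball, and $M_\varepsilon$ and each of its derivatives are $O(\varepsilon)$. A linear change of variables preserves ratios of $L^p$ quasi-norms. So Proposition A.2 gives
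$$\|\Theta^\varepsilon_{y'}-\Theta^\varepsilon_y\|_p\le C\varepsilon\,\|\Xi_y^\varepsilon\|_p,$$
with $C$ independent of $\delta$ and $\varepsilon$.

Raise this to the power $p$, multiply by $\delta^{-d}$, and let $\delta\to0$. By (17) and subadditivity,
$$\big|\nu^{y'}(|\Phi|^p)-\nu^y(|\Phi|^p)\big|\le C'\varepsilon^p\,\nu^y(|\Phi|^p).$$
Let $\varepsilon\to0$. The functions $|\Phi|^p$ can be made to decrease to the indicator of any compact set, so $\nu^{y'}=\nu^y$. ∎
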